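# Price of Participation Factors under Two-sided Distributionally Robust Chance Constraints with Inexact Moment Information

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Conic reformulations of distributionally robust (DR) chance-constrained optimal power flow (OPF) make each generator cover a fixed share of the total imbalance. This letter compares that affine policy with all deterministic policies driven by the same imbalance signal, under the DC model with interval moments. Let $q$ be the fraction of the required imbalance margin that is due to the mean interval. If any policy satisfies the chance constraints, then an affine policy satisfies them for forecasting errors scaled by $\theta(q)$, where $\theta(q)=1-2q(1-q)$ for $q\le 1/2$ and $\theta(q)=1/2$ otherwise. This holds at every risk level $\varepsilon$ when upper and lower bounds are treated separately, and for $\varepsilon\le\min\{q,1/4\}$ when the constraints are two-sided. A two-bus system shows that $\theta(q)$ is best possible in both cases. With an exact mean, affine policies lose nothing for separate bounds, and their worst-case factor for two-sided constraints is $\sqrt{1-\varepsilon}$. The results concern feasibility and reserve capacity, not expected generation cost.**

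*Index Terms*—**Two-sided chance constraint, distributionally robust, interval moment, affine policy, participation factor, optimal power flow.**

## I. Introduction

Two-sided DR chance constraints admit an exact second-order cone program (SOCP) reformulation when the mean and covariance are known [1]. Yang, Xu, Xu, and Sun [2] extend this reformulation to moments that are only known to lie in intervals. Like the earlier OPF models [3], [4], both works take the generator outputs to be

$$\boldsymbol g(\omega)=\boldsymbol g^0-\boldsymbol\alpha\omega \tag{1}$$

where $\omega$ is the total forecasting error and $\boldsymbol\alpha$ is the vector of participation factors. The reformulations are exact only within this class. A controller that receives the same signal could also saturate a unit or call units in merit order. Infeasibility of the SOCP therefore does not show that the system is insecure.

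References [5] and [6] report numerical savings from piecewise affine and saturating policies, but do not bound the possible gain. In robust optimization, affine rules are optimal over simplices [7] and for certain scalar dynamics [8], and further exactness conditions are given in [9]-[11]. These results concern constraints that hold surely and rules that observe the uncertainty or the state. They do not cover the present model, in which the policy observes only one number, each line is exposed to the whole error vector, and each constraint may fail on its own event.

The question of this letter is how much more uncertainty an arbitrary function of the imbalance can withstand than (1). The answer depends on the mean interval introduced in [2]. With an exact mean, a nonlinear policy gains at most a factor $1/\sqrt{1-\varepsilon}$, on any DC network. With an inexact mean, the largest possible gain grows with the interval until it reaches two. We determine it exactly for separate bounds, and for two-sided constraints when $\varepsilon\le\min\{q,1/4\}$ or $q=0$. In the remaining two-sided cases, it is determined up to a factor $\sqrt{1-\varepsilon}$. To our knowledge, no such comparison was previously available.

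## II. Affine versus General Policies under Two-sided DR Chance Constraints

Let $\boldsymbol\xi\in\mathbb R^K$ be the vector of forecasting errors. After the midpoint of the mean interval is added to the forecast, the ambiguity set of [2] is

$$\mathcal P=\{\mathbb P:\ -\boldsymbol\delta\le\mathbb E_{\mathbb P}(\boldsymbol\xi)\le\boldsymbol\delta,\ \ \underline{\boldsymbol\Sigma}\preceq\mathrm{Cov}_{\mathbb P}(\boldsymbol\xi)\preceq\overline{\boldsymbol\Sigma}\} \tag{2}$$

where $\boldsymbol\delta\ge\boldsymbol 0$, and $\boldsymbol 0\preceq\underline{\boldsymbol\Sigma}\preceq\overline{\boldsymbol\Sigma}$ in the semidefinite order. For $\theta>0$, let $\mathcal P_\theta$ consist of the laws of $\theta\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathbb P\in\mathcal P$.

Let $\boldsymbol e$ denote a vector of ones and $d$ the forecast net load. A *policy* is any Borel function $\boldsymbol g(\omega)$ with $\boldsymbol e^{\mathrm T}\boldsymbol g(\omega)=d-\omega$ for all $\omega\in\mathbb R$. Under the DC model, the generator, reserve, and line constraints all take the form

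$$\inf_{\mathbb P\in\mathcal P}\mathbb P\big(l_j\le\boldsymbol h_j^{\mathrm T}\boldsymbol g(\boldsymbol e^{\mathrm T}\boldsymbol\xi)+\boldsymbol a_j^{\mathrm T}\boldsymbol\xi\le u_j\big)\ge1-\varepsilon\qquad j=1,\dots,m \tag{3}$$

where $0<\varepsilon<1$. We assume that (3) includes finite lower and upper limits on every generator.

A policy is *two-sided feasible* if it satisfies (3). It is *separately feasible* if each of the $2m$ one-sided inequalities holds with worst-case probability at least $1-\varepsilon$. The first property implies the second.

Define

$$\kappa=\sqrt{(1-\varepsilon)/\varepsilon},\qquad H(\boldsymbol a)=\boldsymbol\delta^{\mathrm T}|\boldsymbol a|,\qquad s(\boldsymbol a)=\kappa\sqrt{\boldsymbol a^{\mathrm T}\overline{\boldsymbol\Sigma}\boldsymbol a}. \tag{4}$$

It is known [12] that an affine inequality $b+\boldsymbol a^{\mathrm T}\boldsymbol\xi\le u$ holds with probability at least $1-\varepsilon$ throughout $\mathcal P_\theta$ if and only if

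$$b+\theta\big(H(\boldsymbol a)+s(\boldsymbol a)\big)\le u. \tag{5}$$

Thus $S=H(\boldsymbol e)+s(\boldsymbol e)$ is the margin required for the total imbalance. We assume $S>0$ and put

$$q=\frac{H(\boldsymbol e)}{S},\qquad \theta(q)=\begin{cases}1-2q(1-q)&0\le q\le1/2\\ 1/2&1/2\le q\le1.\end{cases} \tag{6}$$

**Theorem 1:** suppose that some policy $\boldsymbol g$ is separately feasible for $\mathcal P$. Then there is an affine policy (1) with the following properties.

1) It is separately feasible for $\mathcal P_{\theta(q)}$.
2) It is two-sided feasible for $\mathcal P_{\theta(q)}$ if $\varepsilon\le\min\{q,1/4\}$.
3) It is two-sided feasible for $\mathcal P_{\theta(q)\sqrt{1-\varepsilon}}$ for all $q$ and $\varepsilon$.

If every component of $\boldsymbol g$ is nonincreasing, then $\boldsymbol\alpha\ge\boldsymbol 0$. If $\boldsymbol g$ is continuous, the affine policy is its secant through $\omega=\pm\theta(q)S$.

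*Proof:* see Appendix A.

**Theorem 2:** let $0<\varepsilon<1$.

1) For every $q\in[0,1]$, there is a two-bus system with this $q$ that has a two-sided feasible policy with nonincreasing components, but no affine policy that is separately feasible for $\mathcal P_\theta$ with $\theta>\theta(q)$.
2) There is a one-bus system with $q=0$ that has a two-sided feasible policy with nonincreasing components, but no affine policy that is two-sided feasible for $\mathcal P_\theta$ with $\theta>\sqrt{1-\varepsilon}$.

*Proof:* see Sections III-A and III-B.

Interpolation at two points is the one-dimensional case of the simplex argument in [7], but that argument is not sufficient here. It would use only that the policy is safe on the box-plus-ellipsoid set underlying (5). For $q=0$, this set meets the hyperplanes $\boldsymbol e^{\mathrm T}\boldsymbol\xi=\pm S$ in just two points. These points say nothing about the part of a line flow that is uncorrelated with the imbalance. The proof controls that part through distributions that violate one constraint at both interpolation points.

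The SOCP of [2] consequently gives a bound for nonlinear policies. Its objective is a convex generation cost $C(\boldsymbol g^0)$ plus the reserve cost $\sum_i c_i^{\mathrm R}(r_i^{up}+r_i^{dn})$.

**Corollary 1:** let $\varepsilon\le\min\{q,1/4\}$. Suppose that a policy with nonincreasing components satisfies (3), including the reserve constraints $\hat g_i-r_i^{dn}\le g_i\le\hat g_i+r_i^{up}$ around some schedule $\hat{\boldsymbol g}$. Suppose also that $\mathbb P(C(\boldsymbol g(\boldsymbol e^{\mathrm T}\boldsymbol\xi))\le\tau)\ge1-\varepsilon$ for all $\mathbb P\in\mathcal P$. Then the OPF problem of [2] for $\mathcal P_{\theta(q)}$ is feasible, and its optimal value is at most $\tau+\sum_i c_i^{\mathrm R}(r_i^{up}+r_i^{dn})$.

*Proof:* see Appendix A.

The last result shows the role of the single signal. Consider generic systems in which the policy depends on $\boldsymbol\omega=\boldsymbol B\boldsymbol\xi\in\mathbb R^N$ with $\boldsymbol B\overline{\boldsymbol\Sigma}\boldsymbol B^{\mathrm T}\succ\boldsymbol 0$. Power balance is replaced by arbitrary linear equations in $(\boldsymbol g(\boldsymbol\omega),\boldsymbol\omega)$ that must hold for all $\boldsymbol\omega$. Every component of $\boldsymbol g$ still has finite limits in (3).

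**Theorem 3:** let $\boldsymbol\delta=\boldsymbol 0$. If a generic system with $N$ signals has a separately feasible policy for $\mathcal P$, then it has a separately feasible affine policy for $\mathcal P_{1/N}$. Over all generic systems, the factor $1/N$ cannot be increased.

*Proof:* see Appendix B.

## III. Case Study

In the first two systems, outputs are measured from their nominal values, so $d=0$. We write $x_+=\max\{x,0\}$.

### A. Two-bus System

Let $\beta=\min\{q,1/2\}$ and $w=1-2\beta$. Each bus has one wind farm and one generator, and

$$\boldsymbol\delta=(q-\beta,\ \beta),\qquad \underline{\boldsymbol\Sigma}=\overline{\boldsymbol\Sigma}=\mathrm{diag}\big((1-q)^2/\kappa^2,\ 0\big). \tag{7}$$

Farm 2 thus has an unknown bias and no variance. We have $H(\boldsymbol a)+s(\boldsymbol a)=(1-\beta)|a_1|+\beta|a_2|$, so $S=1$ and $H(\boldsymbol e)=q$. The generator and line limits are

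$$-1\le g_1\le w,\qquad 0\le g_2\le2\beta,\qquad -\beta\le g_2+\xi_2\le\beta. \tag{8}$$

Consider the merit-order policy

$$g_1(\omega)=\min\{-\omega,w\},\qquad g_2(\omega)=(-\omega-w)_+. \tag{9}$$

The line flow equals $\max\{\xi_2,-\xi_1-w\}$, and $|\xi_2|\le\beta$ almost surely. Generator 1 leaves its range only if $\xi_1>1-\beta$. Generator 2 and the line leave theirs only if $\xi_1<-(1-\beta)$. By (5), each of these events has probability at most $\varepsilon$. Hence (9) is two-sided feasible.

An affine policy has $g_2=b-\alpha\omega$ and $g_1=-b-(1-\alpha)\omega$ with real $b$ and $\alpha$. If it is separately feasible for $\mathcal P_\theta$, then (5) gives

$$\theta|\alpha|-b\le0,\qquad \theta|1-\alpha|-b\le w,\qquad \theta\big((1-\beta)|\alpha|+\beta|1-\alpha|\big)+b\le\beta. \tag{10}$$

Adding these inequalities with weights $\beta$, $1-\beta$, and $1$ yields

$$\theta\le\theta(|\alpha|+|1-\alpha|)\le(1-\beta)w+\beta=1-2\beta(1-\beta)=\theta(q).$$

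This proves Theorem 2, part 1.

### B. One-bus System

Take one farm with mean $0$ and variance $1/\kappa^2$, and two generators with range $[-1/2,1/2]$. Let $\phi(\omega)$ be $-\omega/2$ clipped to this range, and put

$$g_1(\omega)=\phi(\omega)+(-\omega-1)_+,\qquad g_2(\omega)=\phi(\omega)-(\omega-1)_+. \tag{11}$$

Generator 1 leaves its range only if $\xi<-1$, and generator 2 only if $\xi>1$. By (5), this policy is two-sided feasible.

Under an affine policy, some generator has $|\alpha_i|\ge1/2$. It stays within its range only on an interval of errors of half-width $T\le1$. The reformulation in [1] and [2, Theorem 1] shows that such an interval has worst-case probability at least $1-\varepsilon$ only if the variance is at most $\varepsilon T^2$. Hence $\theta^2/\kappa^2\le\varepsilon$, i.e., $\theta\le\sqrt{1-\varepsilon}$. This proves Theorem 2, part 2.

### C. Guarantees for IEEE Systems

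The tests in [2] use $\delta_k=5$ MW and $\overline{\boldsymbol\Sigma}=656.25\,\boldsymbol I$ MW². Table I evaluates (6) for these data, with $\theta(q)$ rounded down. Every entry has $q\ge\varepsilon$, so Theorem 1, part 2 applies. The entries are guarantees, and the actual loss on these networks may be smaller. With an exact mean, the two-sided guarantees would be $0.97$ for $\varepsilon=0.05$ and $0.94$ for $\varepsilon=0.1$.

**TABLE I. Guaranteed Scale Factors**

| Case | $K$ | $q$ ($\varepsilon=0.05$) | $\theta(q)$ | $q$ ($\varepsilon=0.1$) | $\theta(q)$ |
|---|---|---|---|---|---|
| case9 | 3 | 0.072 | 0.86 | 0.101 | 0.81 |
| case24 | 33 | 0.205 | 0.67 | 0.272 | 0.60 |
| case39 | 10 | 0.124 | 0.78 | 0.171 | 0.71 |
| case118 | 54 | 0.248 | 0.62 | 0.323 | 0.56 |

## IV. Conclusion

This letter bounds the loss from participation factors, relative to all deterministic functions of the total imbalance, on any DC network. An exact mean makes the restriction free for separate bounds and nearly free for two-sided constraints at small risk levels. An inexact mean leads to the factor $\theta(q)$, which a merit-order policy on two buses attains. For two-sided constraints with $q>0$ and $\varepsilon>\min\{q,1/4\}$, we have only shown that the best factor lies between $\theta(q)\sqrt{1-\varepsilon}$ and $\theta(q)$. No bound on the nominal or expected generation cost of nonlinear policies is claimed.

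## Appendix A

Let $\mathcal M=[-\boldsymbol\delta,\boldsymbol\delta]$. The first lemma is a standard extremal construction for Chebyshev bounds (cf. [13]).

**Lemma 1:** let $V$ be a Borel set with $\mathbb P(V)\le\varepsilon$ for all $\mathbb P\in\mathcal P$.

1) The same bound holds for every law with mean in $\mathcal M$ and covariance at most $\overline{\boldsymbol\Sigma}$.
2) If $0<\kappa'<\kappa$ and $\boldsymbol\mu\in\mathcal M$, then no finitely supported law $\nu$ on $V$ satisfies $\mathbb E_\nu((\boldsymbol\xi-\boldsymbol\mu)(\boldsymbol\xi-\boldsymbol\mu)^{\mathrm T})\preceq\kappa'^2\overline{\boldsymbol\Sigma}$.

*Proof:* 1) Let the law have mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$. Mix it with weight $\eta$ of the Gaussian law with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma+(\overline{\boldsymbol\Sigma}-\boldsymbol\Sigma)/\eta$. The mixture has covariance $\overline{\boldsymbol\Sigma}$, so it lies in $\mathcal P$. Now let $\eta\to0$.

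2) Suppose that $\nu$ exists. Denote the matrix in the statement by $\boldsymbol M$, and let $\boldsymbol m=\mathbb E_\nu(\boldsymbol\xi)-\boldsymbol\mu$, so that $\boldsymbol m\boldsymbol m^{\mathrm T}\preceq\boldsymbol M$. Give weight $p=1/(1+\kappa'^2)>\varepsilon$ to $\nu$ and weight $1-p$ to the point $\boldsymbol\mu-p\boldsymbol m/(1-p)$. This law has mean $\boldsymbol\mu$ and covariance

$$p\boldsymbol M+\frac{p^2}{1-p}\boldsymbol m\boldsymbol m^{\mathrm T}\preceq\frac{p}{1-p}\boldsymbol M\preceq\overline{\boldsymbol\Sigma}.$$

It gives $V$ probability at least $p$, which contradicts part 1. ∎

For the next lemma, fix any $\boldsymbol Q\succeq\boldsymbol 0$ and put $s(\boldsymbol a)=\sqrt{\boldsymbol a^{\mathrm T}\boldsymbol Q\boldsymbol a}$. Define $S>0$ and $q$ from this $s$ as before, and let $t=\theta(q)S$.

A *test* is a finitely supported law $\nu$ on $\{\boldsymbol\xi:|\boldsymbol e^{\mathrm T}\boldsymbol\xi|=t\}$ such that

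$$\mathbb E_\nu((\boldsymbol\xi-\boldsymbol\mu)(\boldsymbol\xi-\boldsymbol\mu)^{\mathrm T})\preceq\boldsymbol Q\quad\text{for some }\boldsymbol\mu\in\mathcal M. \tag{A1}$$

Its *level* in direction $\boldsymbol a$ is the minimum of $\boldsymbol a^{\mathrm T}\boldsymbol\xi$ on its support. Let $\lambda(q)=1-2q$ for $q<1/2$, and $\lambda(q)=1$ for $q\ge1/2$.

**Lemma 2:** fix $\boldsymbol a$, and write $H=H(\boldsymbol a)$ and $s=s(\boldsymbol a)$. There is a test of level at least $\theta(q)(H+s)$, and there is a test of level at least $s-\lambda(q)H$.

*Proof:* rescale so that $S=1$. Put $n=s(\boldsymbol e)=1-q$, $w=(1-2q)_+$, and $R=H+s$. Then

$$t=\theta(q)=(1+w^2)/2,\qquad\text{and}\qquad n-t=qw\ \text{ if } q\le1/2. \tag{A2}$$

We use the following points.

- $\boldsymbol\mu^a,\boldsymbol\mu^e\in\mathcal M$ satisfy $\boldsymbol a^{\mathrm T}\boldsymbol\mu^a=H$ and $\boldsymbol e^{\mathrm T}\boldsymbol\mu^e=q$. Put $H_e=\boldsymbol a^{\mathrm T}\boldsymbol\mu^e\in[-H,H]$.
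- $\boldsymbol v=\boldsymbol Q\boldsymbol a/s$ and $\boldsymbol v^e=\boldsymbol Q\boldsymbol e/n$, each taken as zero if its denominator vanishes. Both lie in $\mathcal E=\{\boldsymbol Q^{1/2}\boldsymbol x:\|\boldsymbol x\|\le1\}$. Put $y=\boldsymbol e^{\mathrm T}\boldsymbol v\in[-n,n]$.

Replacing $\boldsymbol e$ by $-\boldsymbol e$ and $\boldsymbol\mu^e$ by $-\boldsymbol\mu^e$ does not change the set of tests. We use this symmetry to fix one sign in each of the two claims.

*One-point tests.* The set $\mathcal W=\mathcal M+\mathcal E$ is convex and symmetric. Every $\boldsymbol x\in\mathcal W$ with $|\boldsymbol e^{\mathrm T}\boldsymbol x|=t$ gives a test of level $\boldsymbol a^{\mathrm T}\boldsymbol x$, because $\boldsymbol z\boldsymbol z^{\mathrm T}\preceq\boldsymbol Q$ for $\boldsymbol z\in\mathcal E$.

*Two-point tests.* Suppose that $\boldsymbol\mu\in\mathcal M$ satisfies

$$|\boldsymbol e^{\mathrm T}\boldsymbol\mu|\le n-t,\qquad|\boldsymbol e^{\mathrm T}(\boldsymbol\mu+\boldsymbol v)|<t. \tag{A3}$$

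We construct a test of level $\boldsymbol a^{\mathrm T}\boldsymbol\mu+s$. By (A3), $|y|<n$. Put $\boldsymbol\psi=(\boldsymbol Q-\boldsymbol v\boldsymbol v^{\mathrm T})\boldsymbol e$, so that $\boldsymbol a^{\mathrm T}\boldsymbol\psi=0$ and $\boldsymbol e^{\mathrm T}\boldsymbol\psi=n^2-y^2$. Let $Y$ take the values $\pm t$ with mean $\boldsymbol e^{\mathrm T}(\boldsymbol\mu+\boldsymbol v)$, and set

$$\boldsymbol\xi=\boldsymbol\mu+\boldsymbol v+\frac{Y-\mathbb E(Y)}{n^2-y^2}\,\boldsymbol\psi.$$

Then $\boldsymbol e^{\mathrm T}\boldsymbol\xi=Y$ and $\boldsymbol a^{\mathrm T}\boldsymbol\xi=\boldsymbol a^{\mathrm T}\boldsymbol\mu+s$. Since $|Y-\boldsymbol e^{\mathrm T}\boldsymbol\mu|\le n$, the variance of $Y$ is at most $n^2-y^2$. Hence

$$\mathbb E((\boldsymbol\xi-\boldsymbol\mu)(\boldsymbol\xi-\boldsymbol\mu)^{\mathrm T})\preceq\boldsymbol v\boldsymbol v^{\mathrm T}+\frac{\boldsymbol\psi\boldsymbol\psi^{\mathrm T}}{n^2-y^2}\preceq\boldsymbol Q.$$

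The last step is the Cauchy-Schwarz inequality for $\boldsymbol Q-\boldsymbol v\boldsymbol v^{\mathrm T}\succeq\boldsymbol 0$.

*First claim.* Assume $\boldsymbol e^{\mathrm T}\boldsymbol\mu^a\ge0$. The point $\boldsymbol x^*=\boldsymbol\mu^a+\boldsymbol v\in\mathcal W$ has $\boldsymbol a^{\mathrm T}\boldsymbol x^*=R$. Put $\omega=\boldsymbol e^{\mathrm T}\boldsymbol x^*\in[-1,1]$. The *loss* of a test is $R$ minus its level. We need a loss of at most $(1-t)R$.

1) Case 1: $|\omega|\ge t$. The point $t\boldsymbol x^*/|\omega|$ gives a test of level at least $tR$.

In the other cases, $|\omega|<t$. The point $\boldsymbol\zeta=\boldsymbol\mu^e+\boldsymbol v^e\in\mathcal W$ has $\boldsymbol e^{\mathrm T}\boldsymbol\zeta=1$, and $k=\boldsymbol a^{\mathrm T}\boldsymbol\zeta$ satisfies $|k|\le R$ and $k\ge H_e-s$. The segments from $\boldsymbol x^*$ to $\pm\boldsymbol\zeta$ cross $\boldsymbol e^{\mathrm T}\boldsymbol\xi=\pm t$. They give one-point tests with losses

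$$L_+=(R-k)\frac{t-\omega}{1-\omega},\qquad L_-=(R+k)\frac{t+\omega}{1+\omega}. \tag{A4}$$

2) Case 2: $w\le|\omega|<t$. Eliminating $k$ in (A4) gives

$$\min\{L_+,L_-\}\le2R\left(\frac{1-\omega}{t-\omega}+\frac{1+\omega}{t+\omega}\right)^{-1}=R\,\frac{t^2-\omega^2}{t-\omega^2}.$$

The last fraction is at most $1-t$ exactly when $\omega^2\ge2t-1=w^2$, which holds in this case.

3) Case 3: $|\omega|<w$. Here $q<1/2$ and $w\le t$. The ratio $(t-\omega)/(1-\omega)$ is nonincreasing in $\omega$, so it is at most $(t+w)/(1+w)=1-q$. Thus

$$L_+\le(1-q)(H-H_e+2s). \tag{A5}$$

To obtain a second test, move the mean along $\boldsymbol\mu_\rho=(1-\rho)\boldsymbol\mu^a-\rho\boldsymbol\mu^e\in\mathcal M$. At $\rho=q$, we have $\boldsymbol e^{\mathrm T}\boldsymbol\mu_\rho\le(1-q)q-q^2=qw$. Let $\rho_1\in[0,q]$ be the smallest $\rho$ with $\boldsymbol e^{\mathrm T}\boldsymbol\mu_\rho\le qw$. Then $0\le\boldsymbol e^{\mathrm T}\boldsymbol\mu_{\rho_1}\le qw=n-t$.

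If $|\boldsymbol e^{\mathrm T}(\boldsymbol\mu_\rho+\boldsymbol v)|=t$ for some $\rho\le\rho_1$, use that one-point test. Otherwise, (A3) holds at $\rho_1$ by continuity, and we use the two-point test. In either case the level is $\boldsymbol a^{\mathrm T}\boldsymbol\mu_\rho+s$ for some $\rho\le q$, so the loss is

$$L'\le q(H+H_e). \tag{A6}$$

Combining (A5) and (A6) cancels $H_e$:

$$\min\{L_+,L'\}\le qL_++(1-q)L'\le2q(1-q)R=(1-t)R.$$

*Second claim.* Assume $y\ge0$.

- If $q<1/2$ and $y<t$, then $\boldsymbol\mu=\boldsymbol 0$ satisfies (A3), which gives level $s$.
- If $q<1/2$ and $y\ge t$, then $y-t=\rho q$ for some $\rho\in[0,w]$ by (A2). The point $\boldsymbol v-\rho\boldsymbol\mu^e$ gives a test of level at least $s-wH$.
- If $q\ge1/2$, then $y\le n\le t\le q$. The point $\boldsymbol v+(t-y)\boldsymbol\mu^e/q$ gives a test of level at least $s-H$. ∎

The following bounds are classical. The third is the Cantelli regime of the reformulation in [1], [2].

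**Lemma 3:** let $|\mathbb E(X)|\le H$ and $\mathrm{Var}(X)\le s^2/\kappa^2$, where $s\ge0$. Each of the following events has probability at most $\varepsilon$:

$$X>H+s,\qquad|X|>H+s/\sqrt{1-\varepsilon},\qquad|X|>\max\{H,s/\kappa^2\}+s. \tag{A7}$$

*Proof:* the case $s=0$ is trivial, and the first two bounds are those of Cantelli and Chebyshev. For the third, we may assume $H\ge s/\kappa^2$ and $\mathbb E(X)\ge0$. Put $z=(\mathbb E(X)-s/\kappa^2)_+\le H-s/\kappa^2$. Then $\mathbb E((X-z)^2)\le s^2\kappa^{-2}(1+\kappa^{-2})$, while the event implies $|X-z|>s(1+\kappa^{-2})$. Markov's inequality gives the bound $1/(1+\kappa^2)=\varepsilon$. ∎

*Proof of Theorem 1:* fix $0<\kappa'<\kappa$ and $\boldsymbol Q=\kappa'^2\overline{\boldsymbol\Sigma}$. Mark the quantities computed from $\boldsymbol Q$ by primes. Define the secant by

$$\boldsymbol g'=\frac{\boldsymbol g(-t')+\boldsymbol g(t')}{2},\qquad\boldsymbol\alpha'=\frac{\boldsymbol g(-t')-\boldsymbol g(t')}{2t'}. \tag{A8}$$

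Power balance gives $\boldsymbol e^{\mathrm T}\boldsymbol g'=d$ and $\boldsymbol e^{\mathrm T}\boldsymbol\alpha'=1$.

Fix $j$, and put $b=\boldsymbol h_j^{\mathrm T}\boldsymbol g'$ and $\boldsymbol a=\boldsymbol a_j-(\boldsymbol h_j^{\mathrm T}\boldsymbol\alpha')\boldsymbol e$. On the hyperplanes $\boldsymbol e^{\mathrm T}\boldsymbol\xi=\pm t'$, the quantity constrained in (3) equals $b+\boldsymbol a^{\mathrm T}\boldsymbol\xi$. A test of level above $u_j-b$ would be supported where the original policy violates the upper bound. Lemma 1 excludes this. The same reasoning applies to the lower bound in direction $-\boldsymbol a$. Lemma 2 therefore yields

$$c:=\min\{u_j-b,\ b-l_j\}\ge\max\big\{\theta(q')\big(H(\boldsymbol a)+s'(\boldsymbol a)\big),\ s'(\boldsymbol a)-\lambda(q')H(\boldsymbol a)\big\}. \tag{A9}$$

For the limits of generator $i$, (A9) gives $c\ge t'|\alpha_i'|$. Hence $(\boldsymbol g',\boldsymbol\alpha')$ stays bounded as $\kappa'\uparrow\kappa$. Let $(\boldsymbol g^0,\boldsymbol\alpha)$ be a limit point. Since $q'\downarrow q$ and $\lambda$ is right-continuous, (A9) holds without primes for this affine policy and every $j$. The assertions about monotone and continuous policies follow from (A8).

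Write $\theta=\theta(q)$, $\lambda=\lambda(q)$, $H=H(\boldsymbol a)$, and $s=s(\boldsymbol a)$. We apply Lemma 3 to $X=\pm\boldsymbol a^{\mathrm T}\boldsymbol\xi$, with $H$ and $s$ multiplied by the scale factor. Because $c\ge\theta(H+s)$, the first bound in (A7) proves part 1, and the second proves part 3. The third proves part 2 when $H\ge s/\kappa^2$.

If $H<s/\kappa^2$, part 2 requires $c\ge\theta s(1+\kappa^{-2})=\theta s/(1-\varepsilon)$. The second term in (A9) gives

$$c\ge s-\lambda s/\kappa^2=\frac{1-\varepsilon(1+\lambda)}{1-\varepsilon}\,s.$$

For $\varepsilon\le q<1/2$, the numerator is $1-2\varepsilon(1-q)\ge\theta$. For $q\ge1/2$ and $\varepsilon\le1/4$, it is $1-2\varepsilon\ge\theta$. This completes the proof. ∎

*Proof of Corollary 1:* the affine policy above has $\boldsymbol\alpha\ge\boldsymbol 0$ and is two-sided feasible for $\mathcal P_{\theta(q)}$. By (A9), $g_i^0$ lies in the reserve band $[\hat g_i-r_i^{dn},\hat g_i+r_i^{up}]$. Measuring the same band from $g_i^0$ leaves $r_i^{up}+r_i^{dn}$ unchanged.

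Each hyperplane $\boldsymbol e^{\mathrm T}\boldsymbol\xi=\pm t'$ carries a one-point test, so Lemma 1 gives $C(\boldsymbol g(\pm t'))\le\tau$. By convexity $C(\boldsymbol g')\le\tau$, and by continuity $C(\boldsymbol g^0)\le\tau$. ∎

## Appendix B

*Proof of Theorem 3:* after a linear change of signals, the rows $\boldsymbol b_i^{\mathrm T}$ of $\boldsymbol B$ satisfy $\boldsymbol B\overline{\boldsymbol\Sigma}\boldsymbol B^{\mathrm T}=\boldsymbol I$. Put

$$\boldsymbol\Sigma_0=\overline{\boldsymbol\Sigma}-\sum_i\overline{\boldsymbol\Sigma}\boldsymbol b_i\boldsymbol b_i^{\mathrm T}\overline{\boldsymbol\Sigma}\succeq\boldsymbol 0,\qquad\boldsymbol\Sigma_i=\boldsymbol\Sigma_0+\overline{\boldsymbol\Sigma}\boldsymbol b_i\boldsymbol b_i^{\mathrm T}\overline{\boldsymbol\Sigma}\preceq\overline{\boldsymbol\Sigma}. \tag{B1}$$

Under laws with mean zero and covariance at most $\boldsymbol\Sigma_i$, all signals except the $i$th vanish almost surely. By Lemma 1, the restriction of the policy to the $i$th axis is separately feasible for these laws.

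For $\boldsymbol\delta=\boldsymbol 0$, Appendix A applies with $\boldsymbol b_i$ in place of $\boldsymbol e$, and secants preserve the linear equations. It gives an affine policy $\boldsymbol g^i-\boldsymbol\alpha^i\omega_i$ with

$$\boldsymbol h_j^{\mathrm T}\boldsymbol g^i+\kappa\sqrt{\gamma_{ij}^2+\sigma_j^2}\le u_j \tag{B2}$$

where $\gamma_{ij}=\boldsymbol b_i^{\mathrm T}\overline{\boldsymbol\Sigma}\boldsymbol a_j-\boldsymbol h_j^{\mathrm T}\boldsymbol\alpha^i$ and $\sigma_j^2=\boldsymbol a_j^{\mathrm T}\boldsymbol\Sigma_0\boldsymbol a_j$.

The policy $N^{-1}\sum_i\boldsymbol g^i-\sum_i\boldsymbol\alpha^i\omega_i$ satisfies the equations. Under $\overline{\boldsymbol\Sigma}$, its $j$th constrained quantity has standard deviation

$$\Big(\sigma_j^2+\sum_i\gamma_{ij}^2\Big)^{1/2}\le\sum_i(\gamma_{ij}^2+\sigma_j^2)^{1/2}.$$

Averaging (B2) over $i$ therefore gives (5) with $\theta=1/N$. The lower bounds are handled in the same way.

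For sharpness, let $K=N$, $\boldsymbol B=\boldsymbol I$, $\underline{\boldsymbol\Sigma}=\overline{\boldsymbol\Sigma}=\boldsymbol I/\kappa^2$, and $\eta>0$. Choose two finite sets.

- $\mathcal V$ consists of vectors of norm at most $1+2\eta$, and its convex hull contains the ball of radius $1+\eta$.
- $\mathcal U$ consists of unit vectors, and every unit vector $\boldsymbol x$ is a nonnegative combination of those $\boldsymbol u\in\mathcal U$ with $\boldsymbol u^{\mathrm T}\boldsymbol x>1/(1+\eta)$. Such a set exists by compactness of the sphere.

The policy has components $y_{\boldsymbol v}$ with limits $[0,1]$ and components $z_{\boldsymbol u}$ with limits $[0,0]$. The equations are

$$\sum_{\boldsymbol v}y_{\boldsymbol v}=1,\qquad\sum_{\boldsymbol v}y_{\boldsymbol v}\boldsymbol v+\sum_{\boldsymbol u}z_{\boldsymbol u}\boldsymbol u=\boldsymbol\xi. \tag{B3}$$

If $\|\boldsymbol\xi\|\le1+\eta$, let $\boldsymbol y$ be convex weights representing $\boldsymbol\xi$, and let $\boldsymbol z=\boldsymbol 0$. Otherwise, let $\boldsymbol y$ represent $\boldsymbol 0$, and let $\boldsymbol z\ge\boldsymbol 0$ represent $\boldsymbol\xi$ using only those $\boldsymbol u$ with $\boldsymbol u^{\mathrm T}\boldsymbol\xi>1$. Choosing the weights of least norm makes this policy Borel. Since $\mathbb P(\boldsymbol u^{\mathrm T}\boldsymbol\xi>1)\le\varepsilon$, it is two-sided feasible.

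Now take an affine policy that is separately feasible for $\mathcal P_\theta$. By (5), each $z_{\boldsymbol u}$ vanishes identically, and $y_{\boldsymbol v}=p_{\boldsymbol v}+\boldsymbol f_{\boldsymbol v}^{\mathrm T}\boldsymbol\xi$ with $p_{\boldsymbol v}\ge\theta\|\boldsymbol f_{\boldsymbol v}\|$. By (B3), $\sum_{\boldsymbol v}p_{\boldsymbol v}=1$ and $\sum_{\boldsymbol v}\boldsymbol v\boldsymbol f_{\boldsymbol v}^{\mathrm T}=\boldsymbol I$. As in the classical bound on the inradius of a simplex, taking traces gives $N\le(1+2\eta)/\theta$. Since $\eta$ is arbitrary, the factor $1/N$ cannot be increased. ∎
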